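# Root Strings and the Value of Entanglement in Quantum Region Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random element of a compact connected Lie group acts on a probe, which may be entangled with an ancilla. The Walter–Renes bound allows the ancilla to shrink confidence regions by a factor as large as the dimensions of the irreducible representations in the probe. We ask how much of this gain is real. For every finite-dimensional probe we prove a lower bound that limits the gain by counting highest weights on lines parallel to the roots. When the highest weights fill a dilated lattice polytope, we attain this bound up to a constant, at every fixed confidence level and for every ancilla dimension. The construction works for all groups without simple factors of type $B_r$, $C_r$ ($r\ge2$) or $F_4$, and for all groups if the polytope meets the open Weyl chamber. Each positive root parallel to the polytope is worth one power of the dilation parameter, and the other roots are worth nothing. We also show that for $N$ spin-1 bosons an ancilla improves the scaling at confidence below one half, but not above.

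*Index Terms:* Confidence regions, covariant estimation, entanglement assistance, root systems.

## I. Introduction and Summary of Results

Aligning a reference frame and calibrating an interferometer both amount to estimating an element of a compact connected Lie group $G$ from its action on a probe. Decompose the probe system into irreducible representations,
$$\mathcal H=\bigoplus_{\lambda\in S}V_\lambda\otimes\mathbb C^{m_\lambda},\qquad d_\lambda=\dim V_\lambda,\qquad r_\lambda=\min\{d_\lambda,m_\lambda\}.$$
An ancilla leaves the set $S$ of highest weights unchanged and raises the multiplicities. Entanglement with the multiplicity spaces is the standard ingredient of optimal strategies [3], and the largest possible likelihood density at the true value is $\sum_\lambda d_\lambda r_\lambda$ [2].

Walter and Renes [1] showed that the same quantity limits confidence regions (see [5] for an entropic version). For the uniform prior, an estimator with success probability $p$ must report regions of relative volume
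$$V_{\max}\ \ge\ \frac{p}{\sum_{\lambda\in S}d_\lambda r_\lambda}.\tag{1}$$
This suggests that entanglement is worth a factor $d_\lambda$. In this work we ask whether it is.

The answer depends on the position of $S$ relative to the roots. For each of the $n$ positive roots $\alpha$, let
$$\ell_\alpha=\max_\xi\,\#\big(S\cap(\xi+\mathbb Z\alpha)\big)$$
be the largest number of highest weights on one $\alpha$-string. We prove that every region estimator has average volume
$$V_{\rm avg}\ \ge\ \frac{c_G\,p}{\sum_{\lambda\in S}d_\lambda\min\{r_\lambda,\ \prod_{\alpha>0}(\ell_\alpha/p)\}},\tag{2}$$
where $c_G>0$ depends only on $G$ (Theorem 6 in Section III). Intuitively, entanglement can squeeze the probe in the plane of a root, but the unknown group element also rotates that plane. The squeezing pays off only if the angle of rotation can be measured. This takes a superposition of highest weights along the root.

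We then show that (2) is sharp for a large class of probes (Theorem 7 in Section IV). Let $S$ consist of the weights in a dilated lattice polytope $NP$, each with multiplicity $m$. Let $b$ count the positive roots not orthogonal to $P$, and $a$ those parallel to $P$. Under a condition that always holds for unitary groups, the optimal volume at any fixed $p\in(0,1)$ is
$$v\ \asymp\ \frac{N^{-\dim P-b}}{\min\{m,N^a\}}.\tag{3}$$
The bound (1) has $N^b$ in place of $N^a$. For simple $G$ and an unlimited ancilla, it therefore has the correct order only if $P$ has full dimension or is $\{0\}$ (Corollary 8).

Section V gives the following exponents $\kappa$ in $v\asymp N^{-\kappa}$.

| Probe | No ancilla | Unlimited ancilla | Allowed by (1) |
|---|---|---|---|
| Spin $N$, $SU(2)$ | $1$ | $1$ | $2$ |
| At most $N$ photons in $k\le d$ time bins, $U(d)$ | $kd$ | $kd$ | $k(2d-k)$ |
| $\mathrm{Sym}^N\mathbb C^d\otimes\overline{\mathrm{Sym}^N\mathbb C^d}$, $SU(d)$, $d\ge3$ | $2d-2$ | $2d-1$ | $4d-5$ |
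| $N$ spin-1 bosons, $SU(2)$ | $2$ | $3$ if $p<\frac12$; $2$ if $p>\frac12$ | $3$ |

The closest earlier results concern a single irreducible representation. Hayashi [4] observed that one spin, even with a reference system, does not suffice for accurate point estimation in $SU(2)$. The eigenfunction estimates of Sogge [6] and Marshall [7] imply a bound of order $1/d_\lambda$ when $S=\{\lambda\}$ stays away from the walls of the Weyl chamber; see [8], [9] for later developments. Adding such estimates over $S$ does not detect the directions in which $S$ extends. For a segment inside the chamber of $SU(3)$, it leaves room for a gain of $N^{3/2}$. By (3), the true gain is $N$ or $1$, depending on the direction.

Our lower bound uses Tomas's device [10] of splitting a projection into a bounded kernel and a small operator. The new ingredient is a splitting along root strings. Our estimator rests on a version of the Holstein–Primakoff approximation [11].

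*Notation and Conventions.* Haar measures are normalized, and $|E|$ is the measure of $E$. We fix a bi-invariant metric and a maximal torus $T$, with weight lattice $\Lambda$, roots $R\supset R_+$, Weyl group $W$ and Weyl vector $\rho$. The group acts by unitaries $U_g$, and $v_\lambda\in V_\lambda$ is a unit highest weight vector. The projection $\Pi_\lambda$ of $L^2(G)$ onto the matrix coefficients of $V_\lambda$ is convolution with $d_\lambda\chi_\lambda$, and $\Pi_S=\sum_{\lambda\in S}\Pi_\lambda$. Probe systems are finite-dimensional, and the prior is always uniform.

## II. Region Estimators and Matrix Coefficients

As in [1], a region estimator consists of a POVM $\mathsf M$ on $\mathcal H$ and a measurable family of regions $\mathcal E_y\subseteq G$, one for each outcome $y$. It succeeds if $g\in\mathcal E_y$. We write $V_{\rm avg}=\mathbb E|\mathcal E_y|$ and $V_{\max}=\sup_y|\mathcal E_y|$.

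Let $v(\mathcal H,p)$ be the infimum of either quantity over all probe states and all estimators with success probability at least $p$. We prove lower bounds for $V_{\rm avg}$ and upper bounds for $V_{\max}$, so every statement about $v$ holds for both.

By Schur orthogonality, a function
$$f(g)=\sum_{\lambda\in S}\operatorname{tr}(A_\lambda U_g),\qquad A_\lambda\in\operatorname{End}V_\lambda,\tag{4}$$
has $\|f\|_2^2=\sum_\lambda\|A_\lambda\|_2^2/d_\lambda$. The next two lemmas reduce estimation to the concentration of such functions.

**Lemma 1.** *Let $S'\subseteq S$, and suppose that $\|1_E\Pi_{S'}1_E\|\le\varepsilon+B|E|$ for all measurable $E\subseteq G$. Then every estimator with success probability at least $p$ satisfies*
$$p\le\varepsilon+B'V_{\rm avg},\qquad B'=B+\sum_{\lambda\in S\setminus S'}d_\lambda r_\lambda .$$

*Proof.* By linearity we may assume that the probe is a pure state $\psi$. Any function $f(g)=\langle\phi|U_g|\psi\rangle$ has the form (4) with $\operatorname{rank}A_\lambda\le r_\lambda$. Hence
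$$\|\Pi_\lambda f\|_\infty^2\le\|A_\lambda\|_1^2\le d_\lambda r_\lambda\|\Pi_\lambda f\|_2^2 .$$
Write $f=\Pi_{S'}f+\sum_{\lambda\notin S'}\Pi_\lambda f$. The triangle and Cauchy–Schwarz inequalities give
$$\int_E|f|^2\le(\varepsilon+B'|E|)\int_G|f|^2 .$$
With respect to the measure $\operatorname{tr}\mathsf M$, the density of the outcome $y$ given $g$ is a finite sum of such functions $|f|^2$. Take $E=\mathcal E_y$ and integrate over $y$. ∎

For $S'=\emptyset$ this gives (1) for $V_{\rm avg}$.

**Lemma 2.** *Let $f\ne0$ have the form (4) with $\operatorname{rank}A_\lambda\le m_\lambda$. If $\int_E|f|^2\ge p\|f\|_2^2$, then $v(\mathcal H,p)\le|E|$.*

*Proof.* Right translation by $g$ maps $A_\lambda$ to $U_gA_\lambda$. So the right translates of $f$ span a representation that embeds in $\mathcal H$. Use $f/\|f\|_2$ as the probe, measure the position $y\in G$, and report $y^{-1}E$. The element $yg$ has density $|f|^2/\|f\|_2^2$. ∎

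To find concentrated functions we multiply two reproducing kernels, as in the construction of the Fejér kernel.

**Lemma 3.** *Let $\mathcal F_1,\mathcal F_2,\mathcal F$ be nonzero right-invariant spaces of continuous functions on a compact group, of finite dimensions $D_1,D_2,D$, with $\mathcal F_1\mathcal F_2\subseteq\mathcal F$. For every $\varepsilon>0$ there are a unit vector $F\in\mathcal F$ and a set $E$ with*
$$\int_E|F|^2\ge1-\varepsilon,\qquad|E|\le\frac{D}{\varepsilon D_1D_2}.$$

*Proof.* For an orthonormal basis $(\phi_i)$ of a right-invariant space, $\sum_i|\phi_i|^2$ is constant. So the squared norm of evaluation at the identity equals the dimension.

Choose $F_i\in\mathcal F_i$ with $F_i(1)=1$ and $\|F_i\|_2^2=1/D_i$. Then $F=F_1F_2$ satisfies $\|F\|_1\le\omega:=(D_1D_2)^{-1/2}$ and $\|F\|_2^2\ge1/D$. For $E=\{|F|>\varepsilon/(\omega D)\}$ we obtain $\int_{E^c}|F|^2\le\varepsilon/D$ and $|E|\le\omega^2D/\varepsilon$. Now normalize $F$. ∎

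## III. The Root-String Lower Bound

We identify a class function $K$ with its convolution operator. Then
$$\|1_E\Pi_{S}1_E\|\le\|\Pi_{S}-K\|+|E|\,\sup_g|K(g)|.\tag{5}$$
We construct $K$ by subtracting from each character an average of its neighbors along root strings. For $SU(2)$ this gives explicit constants.

**Proposition 4.** *Let $G=SU(2)$, let $S$ be the set of spins in $\mathcal H$, and let $k\ge2$. Suppose that each string $\{j,j+1,\dots,j+k-1\}$ contains at most $\sigma k$ elements of $S$. Then, whatever the multiplicities,*
$$V_{\rm avg}\ge\frac{p-\sigma}{(k-1)\sum_{j\in S}(2j+1)}.$$

*Proof.* Let
$$K=\sum_{j\in S}d_j\Big(\chi_j-\frac1k\sum_{i=0}^{k-1}\chi_{j+i}\Big).$$
Since $|\chi_{j+1}-\chi_j|\le2$, we have $|K|\le(k-1)\sum_jd_j$. On the spin-$l$ component, $\Pi_S-K$ acts as $\frac1k\sum d_j/d_l$, summed over $j\in S\cap\{l-k+1,\dots,l\}$. This number lies in $[0,\sigma]$. Apply (5) and Lemma 1. ∎

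In higher rank, a step along one root can lead close to the wall of another, where the dimension drops. We avoid this by using widely separated step lengths.

For any $\xi\in\Lambda$, define $\chi_\xi$ and $d_\xi$ by Weyl's formulas:
$$\chi_\xi|_T=\sum_{w\in W}w\Big(\frac{e^\xi}{\prod_{\alpha>0}(1-e^{-\alpha})}\Big),\qquad d_\xi=\prod_{\beta>0}\frac{\langle\xi+\rho,\beta^\vee\rangle}{\langle\rho,\beta^\vee\rangle}.\tag{6}$$
If $d_\xi\neq0$, there is a unique dominant $\nu$ with $\nu+\rho\in W(\xi+\rho)$, and $(\chi_\xi,d_\xi)=\pm(\chi_\nu,d_\nu)$. Convolution with $\chi_\xi$ is then $\Pi_\nu/d_\xi$.

Put $q=16n$. Call a power $k\in\{1,q,q^2,\dots\}$ *admissible* for a dominant weight $\lambda$ if none of the numbers $h_\beta=\langle\lambda+\rho,\beta^\vee\rangle$, $\beta>0$, lies in the open interval $(k/q,qk)$. All but at most $2n$ powers are admissible.

**Lemma 5.** *Let $(k_\alpha)_{\alpha>0}$ be distinct admissible powers, and let $\mu=\sum_{\alpha>0}j_\alpha\alpha$ with integers $j_\alpha\in\{0\}\cup[k_\alpha,2k_\alpha)$. Then $|d_{\lambda+\mu}|\ge2^{-n}d_\lambda$.*

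*Proof.* Fix $\beta>0$ and let $x=\sum_\alpha j_\alpha\langle\alpha,\beta^\vee\rangle$. It suffices to show that $|h_\beta+x|\ge h_\beta/2$. This is clear if all terms of $x$ vanish.

Otherwise, let $k$ be the largest $k_\alpha$ among the nonzero terms. Cartan integers have modulus at most $3$, so the corresponding term has modulus in $[k,6k]$. The other terms contribute at most $6nk/q<k/2$. Thus $k/2\le|x|\le7k$. By admissibility, either $h_\beta\ge16k$ or $h_\beta\le k/16$. The claim follows in both cases. ∎

**Theorem 6 (Root-string lower bound).** *For every compact connected Lie group $G$ there is $c_G>0$ such that (2) holds for every probe system, every probe state, and every region estimator with success probability at least $p>0$.*

*Proof.* For $n=0$ this is Lemma 1 with $S'=\emptyset$, so assume $n\ge1$. Let $0<\delta\le1$ and $S'\subseteq S$.

For each $\lambda\in S'$ choose distinct admissible powers $k_\alpha(\lambda)$, taking $k_\alpha(\lambda)$ among the $3n$ smallest powers of $q$ that are at least $\ell_\alpha/\delta$. This can be done one root at a time, because fewer than $3n$ powers are excluded at each step. Then
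$$\ell_\alpha/\delta\le k_\alpha(\lambda)\le q^{3n}\ell_\alpha/\delta,$$
and at most $(3n)^n$ different tuples $(k_\alpha)$ occur. Define
$$u_\lambda=\prod_{\alpha>0}\Big(1-\frac1{k_\alpha(\lambda)}\sum_{j=k_\alpha(\lambda)}^{2k_\alpha(\lambda)-1}e^{j\alpha}\Big),\qquad K=\sum_{\lambda\in S'}d_\lambda\sum_{\mu}\hat u_\lambda(\mu)\,\chi_{\lambda+\mu},$$
where $\hat u_\lambda(\mu)$ is the coefficient of $e^\mu$ in $u_\lambda$.

*The kernel is bounded.* On $T$, the factor of $u_\lambda$ belonging to $\alpha$ has modulus at most $2k_\alpha(\lambda)|1-e^{-\alpha}|$. This cancels the denominator in (6), so
$$|K|\le|W|\sum_{\lambda\in S'}d_\lambda\prod_\alpha2k_\alpha(\lambda)\le C_1\Big(\prod_\alpha\frac{\ell_\alpha}{\delta}\Big)\sum_{\lambda\in S'}d_\lambda ,$$
where $C_1$ depends only on $G$.

*The remainder is small.* Let $c_\lambda(\mu)$ be the coefficient of $e^\mu$ in $1-u_\lambda$. By Lemma 5, $d_{\lambda+\mu}\ne0$ whenever $c_\lambda(\mu)\ne0$. So $\Pi_{S'}-K$ acts on the $\nu$-component as the scalar
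$$\sum_{\xi\in W(\nu+\rho)-\rho}\ \sum_{\lambda\in S'}c_\lambda(\xi-\lambda)\frac{d_\lambda}{d_\xi},$$
and $|d_\lambda/d_\xi|\le2^n$ in every nonzero term.

Group the weights $\lambda$ according to their tuple $(k_\alpha)$. For a fixed tuple, $c_\lambda$ is one and the same signed sum of $2^n-1$ probability distributions on $\Lambda$. Each of these is a convolution in which some factor is uniform on $k_\alpha$ points of an $\alpha$-string. It therefore gives the set $\xi-S$ mass at most $\ell_\alpha/k_\alpha\le\delta$. Consequently
$$\|\Pi_{S'}-K\|\le C_2\delta,\qquad C_2=|W|\,4^n(3n)^n .$$

Finally, take $\delta=p/(2C_2)$ and $S'=\{\lambda\in S:r_\lambda>\prod_\alpha(\ell_\alpha/p)\}$. Then (5), applied to $S'$, and Lemma 1 give (2). ∎

## IV. Asymptotics

Let $P$ be the convex hull of finitely many dominant weights, and set
$$\mathcal H_{N,m}=\bigoplus_{\lambda\in NP\cap\Lambda}V_\lambda\otimes\mathbb C^m .$$
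Let $\mathfrak a$ be the linear span of $P-P$, and $s=\dim\mathfrak a=\dim P$. Let $R_0$ be the set of roots orthogonal to every point of $P$, and $R_1=R\cap\mathfrak a$ the set of roots parallel to $P$. Then $R_0\perp R_1$. Put
$$a=\#(R_+\cap R_1),\qquad b=\#(R_+\setminus R_0).$$
For the upper bound we need the following condition:

$(*)$ *No sum of a root in $R_0$ and a root in $R_1$ is a root.*

Orthogonal roots add up to a root only in types $B_r$, $C_r$ ($r\ge2$) and $F_4$. So $(*)$ holds if $G$ has no such factor. It also holds if $P$ meets the open Weyl chamber, since then $R_0=\emptyset$.

**Theorem 7 (Scaling law).** *Fix $G$, $P$ and $p\in(0,1)$. Uniformly in $N,m\ge1$,*
$$v(\mathcal H_{N,m},p)\gtrsim\frac{N^{-s-b}}{\min\{m,N^a\}} .$$
*If $(*)$ holds, the reverse inequality holds as well.*

*Proof of the lower bound.* There are $O(N^s)$ highest weights, each with $d_\lambda=O(N^b)$. Moreover $\ell_\alpha=O(N)$ for $\alpha\in R_1$, and $\ell_\alpha=1$ otherwise. Apply Theorem 6. ∎

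For the upper bound we first solve the problem on a subgroup $L$. We then extend the solution to a tube of width $O(N^{-1/2})$ around $L$.

By $(*)$, the root subsystem $R_0\cup R_1$ is closed. Let $L\supseteq T$ be the compact connected subgroup with these roots, and $\mathfrak l$ its Lie algebra. Then $\dim G/L=2(b-a)$.

For dominant $\nu\perp R_0$, let $M_\nu\subseteq V_\nu$ be the span of $Lv_\nu$, and let $J_\nu$ be the orthogonal projection onto it. The space $M_\nu$ is the irreducible representation of $L$ with highest weight $\nu$. The factor of $L$ with roots $R_0$ acts trivially on it, so its weights lie in $\nu+\mathbb ZR_1$.

Let $M_\nu^t$ be the sum of those weight spaces of $M_\nu$ that are reached from $\nu$ by subtracting at most $t$ simple roots of $R_1$. The corresponding part of the Verma module for $R_1$ has a dimension $\pi(t)\asymp(t+1)^a$, by the Poincaré–Birkhoff–Witt theorem, and $\pi(0)=1$. The kernel of the map from the Verma module onto $M_\nu$ is generated by the vectors $E_{-\alpha}^{\langle\nu,\alpha^\vee\rangle+1}v_\nu$, for $\alpha$ simple in $R_1$ [12, §21.4]. Therefore
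$$\dim M_\nu^t\le\pi(t),\quad\text{with equality if }\langle\nu,\alpha^\vee\rangle\ge t\text{ for all }\alpha\in R_1\cap R_+.\tag{7}$$

Fix $\xi$ in the relative interior of $P$, and let
$$S_{N,\delta}=\{\nu\in\Lambda\cap(N\xi+\mathfrak a):|\nu-N\xi|\le\delta N\}.$$
There is $\delta_0>0$ such that all $\nu\in S_{N,\delta_0}$ lie in $NP$ and satisfy $\langle\nu,\alpha^\vee\rangle\gtrsim N$ for $\alpha\in R_+\setminus R_0$. For these weights, $\dim M_\nu\asymp N^a$. For fixed $\delta$ and large $N$ we also have $\#S_{N,\delta}\asymp N^s$.

*Proof of the upper bound.* Let $\varepsilon>0$ be small in terms of $p$. We choose a radius $z$ as in Step 1, and then $\delta\le\delta_0$ as in Lemma 9 of the Appendix. We may assume that $N$ is large, since for bounded $N$ we can report all of $G$.

*Step 1: Coherent states.* Let $\varphi_\nu(g)=\langle v_\nu|U_g|v_\nu\rangle$, so that $\varphi_{\nu+\nu'}=\varphi_\nu\varphi_{\nu'}$. Let $\mu$ be the sum of the vertices of $P$. The stabilizer of the line $\mathbb Cv_\mu$ is the connected subgroup $L_0\subseteq L$ that contains $T$ and has roots $R_0$. Since $G/L_0$ embeds in $\mathbb P(V_\mu)$,
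$$|\varphi_\mu(g)|\le e^{-c\operatorname{dist}(g,L_0)^2}.$$
For $\nu\in S_{N,\delta_0}$, the weight $\nu-j\mu$ is dominant for some integer $j\gtrsim N$. Hence $|\varphi_\nu(g)|\le e^{-c'N\operatorname{dist}(g,L_0)^2}$.

Now $\dim G/L_0=2b$ and $d_\nu=O(N^b)$. So there is $z$, independent of $N$ and $\nu$, such that
$$\int_\Omega|\varphi_\nu|^2\ge\frac{1-\varepsilon}{d_\nu},\qquad\Omega=\{g:\operatorname{dist}(g,L)\le z/\sqrt N\}.\tag{8}$$
For large $N$, each $g\in\Omega$ is uniquely of the form $e^Xl$, with $l\in L$, $X\in\mathfrak l^\perp$ and $|X|\le z/\sqrt N$. Haar measure on $\Omega$ factors as $d\sigma(X)\,dl$, where $\sigma$ comes from the invariant measure on $G/L$. The total mass of $\sigma$ is $O(N^{a-b})$.

*Step 2: Concentration on $L$.* Let $\mathcal F(N,\delta,t)$ be the right-invariant space of functions on $L$ spanned by
$$l\mapsto\langle u|U_l|u'\rangle,\qquad\nu\in S_{N,\delta},\quad u\in M_\nu^t,\quad u'\in M_\nu .$$
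Let $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Let $t\le c_0\delta N$, where $c_0\le\frac12$ is a small constant. We claim that
$$\mathcal F(N_1,\delta/2,t)\,\mathcal F(N_2,\delta/2,t)\subseteq\mathcal F(N,\delta,2t).$$
Indeed, take weight vectors $u_i\in M_{\nu_i}^t$. Then $u_1\otimes u_2$ has weight $\nu_1+\nu_2-\eta$, where $\eta$ is a sum of at most $2t$ simple roots of $R_1$. It has components only in those irreducible summands of $M_{\nu_1}\otimes M_{\nu_2}$ whose highest weight $\nu$ lies between $\nu_1+\nu_2-\eta$ and $\nu_1+\nu_2$ in the root order. Such $\nu$ belong to $S_{N,\delta}$, and the components lie in $M_\nu^{2t}$. This proves the claim.

By (7), all three spaces have dimension $\asymp N^{s+a}(t+1)^a$. Take the largest integer $t\le c_0\delta N$ with $\pi(2t)\le m$, so that $(t+1)^a\asymp\min\{m,N^a\}$. Lemma 3 gives a unit vector $F\in\mathcal F(N,\delta,2t)$ and a set $E_L\subseteq L$ with
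$$\int_{E_L}|F|^2\,dl\ge1-\varepsilon,\qquad\int_{E_L}dl\lesssim\frac{N^{-s-a}}{\min\{m,N^a\}}.$$

*Step 3: Extension to $G$.* Write $F(l)=\sum_\nu\operatorname{tr}(A_\nu U_l)$, where $A_\nu$ has range in $M_\nu$ and vanishes on the orthogonal complement of $M_\nu^{2t}$ in $V_\nu$. The same formula defines a function $f$ on $G$. We have $\operatorname{rank}A_\nu\le m$. Schur orthogonality on $G$ and on $L$ gives
$$\|f\|_2^2\le\max_{\nu\in S_{N,\delta}}\frac{\dim M_\nu}{d_\nu}.\tag{9}$$

The function $l\mapsto f(e^Xl)$ has coefficients $A_\nu U_{e^X}J_\nu$. Apply Lemma 9 to $-X$, take adjoints, and use Schur orthogonality on $L$. This gives
$$\|f(e^X\,\cdot\,)-\gamma(X)F\|_{L^2(L)}\le\varepsilon\gamma(X)\|F\|_{L^2(L)},\tag{10}$$
where $\gamma(X)>0$ is the Gaussian defined in the Appendix.

Put $I=\int\gamma^2\,d\sigma$ and $E=\{e^Xl\in\Omega:l\in E_L\}$. Then
$$|E|\lesssim\frac{N^{-s-b}}{\min\{m,N^a\}},\qquad\int_E|f|^2\ge\big(\sqrt{1-\varepsilon}-\varepsilon\big)^2I .$$

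It remains to compare $I$ with $\|f\|_2^2$. The estimate (10) holds for every element of $\mathcal F(N,\delta,2t)$ and its extension. In particular it holds for $\varphi_\nu$, whose restriction to $L$ has squared norm $1/\dim M_\nu$. Together with (8), this yields
$$\frac{1-\varepsilon}{d_\nu}\le\frac{(1+\varepsilon)^2I}{\dim M_\nu}\qquad\text{for all }\nu\in S_{N,\delta}.$$
By (9), $I\ge(1-\varepsilon)(1+\varepsilon)^{-2}\|f\|_2^2$. So for small $\varepsilon$ we have $\int_E|f|^2\ge p\|f\|_2^2$, and Lemma 2 completes the proof. ∎

**Corollary 8.** *Let $G$ be simple, $P\ne\{0\}$, and $m\ge\max_\lambda d_\lambda$. For fixed $p\in(0,1)$, the bound (1) gives the correct order of $v(\mathcal H_{N,m},p)$ if and only if $\dim P=\operatorname{rank}G$.*

*Proof.* The bound (1) has order $N^{-s-2b}$. If $P$ has full dimension, then $a=b$ and $(*)$ holds, so this order is attained. Conversely, if it is attained, then $a=b$ by the lower bound of Theorem 7. Thus $R=R_0\cup R_1$. Since $R$ is irreducible and $R_0\ne R$, it follows that $R_1=R$. ∎

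## V. Examples

Throughout this section, $p\in(0,1)$ is fixed.

### A. Irreducible Probes

If $S=\{\lambda\}$, then every $\ell_\alpha$ equals $1$. Theorem 6 gives $V_{\rm avg}\ge c_Gp^{n+1}/d_\lambda$ with any ancilla, whereas (1) gives only $p/d_\lambda^2$. Along a ray $N\lambda$, Theorem 7 with $P=\{\lambda\}$ attains the order $1/d_{N\lambda}$ without an ancilla.

### B. Interferometry

Send at most $N$ photons through an unknown interferometer $g\in U(d)$, using $k\le d$ time bins. The probe system is
$$\bigoplus_{j\le N}\mathrm{Sym}^j(\mathbb C^d\otimes\mathbb C^k).$$
Its highest weights are the partitions with at most $k$ rows and at most $N$ boxes. There are $O(N^k)$ of them, each of dimension $O\big(N^{k(d-k)+\binom k2}\big)$. Only the $\binom k2$ roots $e_i-e_j$ with $i<j\le k$ can have $\ell_\alpha>1$. Theorem 6 therefore gives $v\gtrsim N^{-kd}$ with any ancilla, while (1) allows $N^{-k(2d-k)}$.

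Conversely, the probe system is isomorphic to the space of polynomials of degree at most $N$ in the entries of the first $k$ rows of $g$. This space has dimension $\binom{N+kd}{kd}$. Apply Lemma 3 to the degrees $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and then Lemma 2. This gives $v\lesssim N^{-kd}$ with no ancilla. So entanglement with idler modes gains at most a constant factor.

An intermediate gain occurs if $N$ photons pass through $g\in SU(d)$, $d\ge3$, and $N$ others pass through $\bar g$. The probe system is then $\bigoplus_{j=0}^NV_{j\theta}$, where $\theta=e_1-e_d$. Here $P=[0,\theta]$, so $s=a=1$ and $b=2d-3$. With an $m$-dimensional ancilla, Theorem 7 gives
$$v\asymp\frac{N^{-(2d-2)}}{\min\{m,N\}}.$$

### C. Spin-1 Condensates

If $S$ has gaps along a root, the exponent can depend on the confidence level. For $N$ spin-1 bosons, $\mathrm{Sym}^N\mathbb C^3$ contains each of the spins $S=\{N,N-2,\dots\}$ once.

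*No ancilla.* The probe system is isomorphic to the space of homogeneous polynomials of degree $N$ in one row of the rotation matrix. Lemmas 1–3 give $v\asymp N^{-2}$.

*Any ancilla, $p>\frac12$.* Proposition 4 with $k=2$ and $\sigma=\frac12$ gives
$$V_{\rm avg}\ge\frac{2p-1}{(N+1)(N+2)}.$$
Thus $v\asymp N^{-2}$ again.

*Ancilla of dimension at least $2N+1$, $p<\frac12$.* Consider the unit vector
$$f=\frac1{\sqrt{N+1}}\sum_{j=0}^N\chi_j=\frac{\sin^2((N+1)\vartheta/2)}{\sqrt{N+1}\,\sin^2(\vartheta/2)},$$
where the rotation angle $\vartheta\in[0,\pi]$ has density $\frac2\pi\sin^2(\vartheta/2)$. The set $E=\{\vartheta\le z/N\}$ satisfies $|E|=O(z^3N^{-3})$ and $\|1_{E^c}f\|_2^2=O(1/z)$.

The function $f'=\Pi_Sf$ has $\|f'\|_2^2\ge\frac12$, and
$$\|f'\|_2^2=\langle f,f'\rangle\le\|1_Ef'\|_2+\|1_{E^c}f\|_2\|f'\|_2 .$$
Hence $\|1_Ef'\|_2/\|f'\|_2\ge2^{-1/2}-O(z^{-1/2})$, which exceeds $\sqrt p$ for large $z$. Lemmas 1 and 2 give $v\asymp N^{-3}$.

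## VI. Conclusion

For the uniform prior, the multiplicity that a region estimator can exploit is limited by the root strings in the spectrum of the probe. For dilated polytopes satisfying $(*)$, this determines the optimal volume up to a constant, at every fixed confidence level and for every ancilla dimension.

Our constants depend on the group, and we have not optimized them. When $(*)$ fails, we have proved only the lower bound. An example is $SO(5)$ acting on the spherical harmonics of $S^4$. It would also be interesting to find the analog of the spin-1 threshold in higher rank, when the highest weights fill only a sublattice.

## Appendix: A Technical Lemma

We use the notation of Section IV and assume $(*)$. Normalize the root vectors by $E_\beta^\dagger=E_{-\beta}$ and $[E_\beta,E_{-\beta}]=\beta^\vee$. For $X=\sum_{\beta>0}(x_\beta E_\beta-\bar x_\beta E_{-\beta})\in\mathfrak l^\perp$, put
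$$Q_\nu(X)=\frac12\sum_{\beta>0}|x_\beta|^2\langle\nu,\beta^\vee\rangle,\qquad\gamma(X)=e^{-NQ_\xi(X)}.$$
The form $Q_\nu$ is linear in $\nu$, and $Q_\nu(X)=\frac12\|Xv_\nu\|^2$ for dominant weights $\nu$.

**Lemma 9.** *For all $\varepsilon,z>0$ there is $\delta\in(0,\delta_0]$ such that the following holds for large $N$. If $\nu\in S_{N,\delta}$, $t\le\delta N$, $u\in M^t_\nu$, and $X\in\mathfrak l^\perp$ with $|X|\le z/\sqrt N$, then*
$$\|J_\nu U_{e^X}u-\gamma(X)u\|\le\varepsilon\gamma(X)\|u\| .$$

*Proof.* Implied constants may depend on $z$, but not on $\delta$ or $N$. Assume $\|u\|=1$.

Write $\nu$ as a combination of the vertices of $P$, with nonnegative coefficients summing to $N$, and round the coefficients down. The remainder is a dominant weight of bounded size. Thus $\nu=\sum_j\mu_j$ is a sum of at most $N+1$ dominant weights orthogonal to $R_0$, drawn from a fixed finite set. Embed $V_\nu$ in $\bigotimes_jV_{\mu_j}$ by $v_\nu\mapsto\bigotimes_jv_{\mu_j}$. Then $M_\nu\subseteq\bigotimes_jM_{\mu_j}$.

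The weights of $M_{\mu_j}$ lie in $\mu_j+\mathfrak a$, and the roots occurring in $X$ lie outside $\mathfrak a$. Hence $J_{\mu_j}XJ_{\mu_j}=0$. On $M_{\mu_j}$ we can therefore write
$$J_{\mu_j}U_{e^X}J_{\mu_j}=e^{C_j},\qquad C_j=\tfrac12J_{\mu_j}X^2J_{\mu_j}+O(N^{-3/2}).$$
Let $c_j=\langle v_{\mu_j}|C_j|v_{\mu_j}\rangle$. Let $D_j=C_j-c_j$ act on the $j$-th factor, and put $c=\sum_jc_j$ and $D=\sum_jD_j$. Then $\|D_j\|=O(1/N)$, and
$$J_\nu U_{e^X}u=e^cJ_\nu e^Du,$$
$$c=-Q_\nu(X)+O(N^{-1/2})=-NQ_\xi(X)+O(\delta+N^{-1/2}).$$

Let $Z_j$ be the projection onto $v_{\mu_j}^\perp$ in the $j$-th factor. The vector $u$ is a combination of products of weight vectors in which at most $t$ factors are not of highest weight. Hence $\sum_j\|Z_ju\|^2\le t$.

For $j\ne k$ we have $(1-Z_j)D_j^\dagger D_k(1-Z_j)=0$, so
$$|\langle D_ju,D_ku\rangle|\le2\|D_j\|\,\|D_k\|\,\|Z_ju\|.$$
Summing over $j$ and $k$ and using the Cauchy–Schwarz inequality,
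$$\|Du\|^2\lesssim N^{-2}\big(N+N\sqrt{Nt}\big)\le N^{-1}+\sqrt\delta .$$
Since $\|D\|=O(1)$, it follows that
$$\|e^Du-u\|\le e^{\|D\|}\|Du\|=O(N^{-1/2}+\delta^{1/4}).$$
Now choose $\delta$ small and $N$ large. ∎
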